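# On stability of logit dynamics in nearly homogeneous routing games on arbitrary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic logit dynamics is studied in heterogeneous routing games on arbitrary directed multigraphs, with any number of origin-destination pairs and continuous non-decreasing delays. A globally asymptotically stable fixed point is shown to exist at every noise level, provided that each block of the network meets one of two conditions: the routes through it are parallel, or the slopes of the populations' delay functions agree, after rescaling each population, up to a factor $1+\delta_n$. The tolerance $\delta_n>0$ depends only on the number $n$ of edges of the block, and is obtained non-constructively. When the slopes are bounded above and away from zero, an explicit tolerance and a noise-independent exponential rate are given. An example shows that $\delta_n$ must decay at least exponentially in $n$.

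## I. INTRODUCTION

Routing games describe many selfish users who share a congested network. If all users perceive the same delays, the Wardrop equilibria [1] minimize a convex potential [2], and logit dynamics has a globally stable fixed point on every network [3].

The potential is in general lost when delays depend on the population. Equilibria still exist [4], but their aggregate flows need not be unique [5]. Topological conditions for uniqueness were found by Milchtaich [6] for one origin-destination pair, and by Meunier and Pradeau [7] for several.

Cianfanelli and Como [8] proved global stability of logit dynamics on series compositions of graphs with parallel routes. They left open the cases of other graphs and of several origin-destination pairs. Later work [9], [10] extended that theorem to weighted flows. On general networks, it established global stability for large noise and local stability near strict equilibria for small noise. To our knowledge, the global results covering all networks and all noise levels require a potential or a weighted-contractive game (see [10, Sec. II-C]). An arbitrarily small amount of heterogeneity can destroy both properties. For finite near-potential games, Candogan *et al.* [11] obtain convergence to sets of approximate equilibria.

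In this paper we show that every network tolerates a positive amount of heterogeneity. The amount does not depend on the noise, the throughputs, the number of populations, the origin-destination pairs or the shape of the delay functions. Blocks with parallel routes need no restriction, so the theorem of [8] is a special case. The result does not follow by continuity from the homogeneous case, because the logit map becomes arbitrarily steep as the noise vanishes.

Our Lyapunov function is flat along the route exchanges whose profitability is in doubt. This idea appears in Craciun's work on toric differential inclusions [12]. It is also related to the perceptron cycling theorem of Block and Levin [13] (see [14] for recent quantitative work). Here such a function has to be constructed with a margin that is uniform over all monotone delays.

Section II introduces the model. Section III states and derives the main results, Section IV gives two examples, and Section V lists open problems. The longer proofs are in the appendices.

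### A. Notation

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm and $a^+=\max(a,0)$. The indicator vector of an edge set $r$ is $\mathbf 1_r$. A *box* is a product of compact, possibly degenerate, intervals.

## II. MODEL DESCRIPTION

Let $\mathcal G$ be a directed multigraph with $E$ edges, possibly with cycles. Each of finitely many populations $p$ has a throughput $\tau^p>0$ and its own origin and destination. Its *routes* are the simple directed paths between them, and form a nonempty set $\mathcal R^p$. Put $\tau=\sum_p\tau^p$.

A route flow $z\ge0$ is *admissible* if $\sum_r z_r^p=\tau^p$ for all $p$. The aggregate edge flow and the route costs are
$$f=\sum_{p}\sum_{r\in\mathcal R^p}z_r^p\mathbf 1_r,\qquad c_r^p(z)=\sum_{e\in r}d_e^p(f_e).$$
Throughout, the delay functions $d_e^p:[0,\tau]\to\mathbb R_+$ are continuous and non-decreasing.

**Definition 1 (Wardrop equilibrium).** An admissible $z$ is a Wardrop equilibrium if each population uses only routes of minimal cost. The equilibrium is *essentially unique* if all equilibria have the same $f$.

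### A. Blocks and heterogeneity

The *blocks* of $\mathcal G$ are the edge sets of the biconnected components of the underlying undirected multigraph. A nonempty intersection of a route with a block is a *segment*. All routes of a population cross the same blocks, and enter and leave them at the same nodes. Hence $\mathcal R^p$ is the Cartesian product of the population's sets of segments.

**Definition 2 (Simple block).** A block is *simple* if any two of its segments, of any populations, are equal or share no edge.

**Definition 3 (Heterogeneity).** A block has *heterogeneity at most $\kappa$* if there are numbers $\alpha_p>0$ and continuous non-decreasing *reference functions* $g_e$ such that
$$g_e(x')-g_e(x)\le\frac{d_e^p(x')-d_e^p(x)}{\alpha_p}\le\kappa\,\bigl(g_e(x')-g_e(x)\bigr)\tag{1}$$
for $0\le x\le x'\le\tau$, every $p$, and every edge $e$ of the block that lies on a route of $p$.

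Condition (1) puts no limit on differences in values of time or in constant edge costs.

## III. LOGIT DYNAMICS AND ITS STABILITY

For an inverse noise level $\eta\ge0$, the logit dynamics on admissible flows is
$$\dot z_r^p=\tau^p\frac{\exp(-\eta c_r^p(z))}{\sum_{s\in\mathcal R^p}\exp(-\eta c_s^p(z))}-z_r^p.\tag{2}$$
Since the delays are only continuous, solutions need not be unique. Our statements hold for all of them.

**Theorem 1 (Convergence on arbitrary graphs).** *There is a non-increasing sequence of constants $\delta_n>0$ with the following property. Suppose that every block is simple or has heterogeneity at most $1+\delta_n$, where $n$ is its number of edges. Then:*

1. *For every $\eta\ge0$, (2) has a unique fixed point $z^*(\eta)$, which is globally asymptotically stable.*
2. *Route costs converge to their values at $z^*(\eta)$ uniformly in $\eta$ and in the initial condition.*
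3. *As $\eta\to\infty$, $z^*(\eta)$ approaches the set of Wardrop equilibria. If the delays are strictly increasing, the equilibrium is essentially unique, so the aggregate flow $f^*(\eta)$ converges.*

**Theorem 2 (Explicit tolerance and rate).** *Let $\varrho\ge1$. Suppose that every non-simple block, with $n$ edges, has heterogeneity at most $1+\delta(n,\varrho)$, where*
$$\delta(n,\varrho)=\frac1{4n}\,(16\,n^n\varrho)^{-n/2},$$
*with reference functions whose difference quotients all lie in one interval $[m,\varrho m]$, $m>0$. Then the conclusions of Theorem 1 hold. Moreover,*
$$\|f(t)-f^*(\eta)\|\le Ce^{-\lambda t}\,\|f(0)-f^*(\eta)\|,$$
*where $C,\lambda>0$ depend only on $E$ and $\varrho$.*

**Remark 1.** In a series composition of graphs with parallel routes, all blocks are simple. Thus Theorem 1 contains [8, Theorem 1]. It also contains the homogeneous case on every network.

The proof has three parts. We construct a robust substitute for the potential, express the dynamics in a block through route exchanges, and then treat the two kinds of blocks.

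Let $\gamma_1,\dots,\gamma_n$ be increasing homeomorphisms of $\mathbb R$, and write $\gamma(h)=(\gamma_e(h_e))_e$.

**Definition 4 (Robust potential).** A convex $V:\mathbb R^n\to\mathbb R$ is an *$\varepsilon$-robust potential* of $\gamma$ if, at every $h$ with $\|\gamma(h)\|\le1$, it has a subgradient $\nu$ such that $\|\nu-\gamma(h)\|\le1/4$ and
$$\chi\cdot\gamma(h)\le\varepsilon\ \Longrightarrow\ \chi\cdot\nu\le0\qquad\forall\chi\in\{-1,0,1\}^n.\tag{3}$$

The ordinary potential $\sum_e\int_0^{h_e}\gamma_e$ satisfies this with $\varepsilon=0$.

**Lemma 1 (Existence of robust potentials).**

*(a) For every $n$ there is $\varepsilon_n>0$ such that every $\gamma$ has an $\varepsilon_n$-robust potential.*

*(b) If the difference quotients of all $\gamma_e$ lie in $[m,\varrho m]$, $m>0$, then $\gamma$ has an $n\delta(n,\varrho)$-robust potential.*

*Proof.* See Appendices A and B. ∎

We set $\delta_n=\min_{j\le n}\varepsilon_j/(2j)$. By Brouwer's theorem, (2) has a fixed point $z^*$. Fix a block and let $h$ be the restriction of $f-f^*$ to it. For a segment $r$ of $p$, put
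$$\Delta_r^p=\sum_{e\in r}\bigl(d_e^p(f_e)-d_e^p(f_e^*)\bigr).$$

**Lemma 2 (Route exchanges).** *Along every solution of (2),*
$$\dot h=-h+\sum_{p,r,s}w_{rs}^p(t)\,(\mathbf 1_s-\mathbf 1_r),\tag{4}$$
*where $r,s$ range over the segments of $p$ in the block, $w_{rs}^p\ge0$, and $w_{rs}^p>0$ only if $\Delta_s^p<\Delta_r^p$.*

*Proof.* Costs are additive, so the logit distribution of $p$ factorizes over the blocks, as in [8, Proposition 2]. Let $\pi$ and $\pi^*$ be its marginals on the segments of our block at $f$ and $f^*$. Put $w_{rs}^p=\tau^p(\pi_s\pi_r^*-\pi_s^*\pi_r)^+$. Then $\sum_r(w_{rs}^p-w_{sr}^p)=\tau^p(\pi_s-\pi_s^*)$, which gives (4). The last assertion follows from $\pi_s\pi_r^*/(\pi_s^*\pi_r)=\exp(-\eta(\Delta_s^p-\Delta_r^p))$. ∎

**Proposition 1 (Nearly homogeneous blocks).** *Let a block with $n$ edges have heterogeneity at most $1+\delta_n$. Consider points $f^*$ and $C^1$ curves $f(t)$ in $[0,\tau]^n$ that satisfy (4), with $w_{rs}^p\ge0$ positive only if $\Delta_s^p\le\Delta_r^p$. Put $y_e=g_e(f_e)-g_e(f_e^*)$. Then $y(t)\to0$ uniformly over all such points and curves, and $\sup_t\|y(t)\|\to0$ as $h(0)\to0$.*

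*The same holds for a block satisfying the bound of Theorem 2. In that case $\|h(t)\|\le Ce^{-\lambda t}\|h(0)\|$, with $C,\lambda>0$ depending only on $n$ and $\varrho$.*

*Proof.* See Appendix C. ∎

The next statement is the contraction of [8, Proposition 1]. We include a proof that needs no differentiability.

**Proposition 2 (Simple blocks).** *In a simple block, solutions of (2) satisfy $\|h(t)\|\le Ee^{-t}\|h(0)\|$.*

*Proof.* On each segment $r$, $h$ has a constant value $u_r$, and $\sum_ru_r=0$. Let $S=\{r:u_r>0\}$. If $s\in S$ and $r\notin S$, then $\Delta_s^p\ge0\ge\Delta_r^p$, so $w_{rs}^p=0$. Hence (4) gives $\frac d{dt}\sum_ru_r^+\le-\sum_ru_r^+$ almost everywhere, and the bound follows. ∎

*Proof of Theorems 1 and 2.* Apply Lemma 2 and Propositions 1 and 2 to every block. This gives the exponential estimate of Theorem 2. Together with (1) and the uniform continuity of the delays, it gives assertion 2. It also shows that the costs remain arbitrarily close to their values at $z^*$ when $z(0)$ is close enough to $z^*$.

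Write (2) as $\dot z=\Phi(c(z))-z$, with $\Phi$ continuous. Then
$$z(t)-z^*=e^{-t}(z(0)-z^*)+\int_0^te^{s-t}\bigl[\Phi(c(z(s)))-\Phi(c(z^*))\bigr]ds.$$
Thus $z^*$ is stable and attracts all solutions, which proves assertion 1.

Suppose that $z^*(\eta_j)\to\bar z$ with $\eta_j\to\infty$. The logit probability of a route that is not optimal at $\bar z$ tends to zero. So $\bar z$ is a Wardrop equilibrium.

Finally, let $z$ and $z^*$ be two Wardrop equilibria, and fix a block. Let $\pi,\pi^*$ be the corresponding distributions of $p$ over its segments. Both are supported on cheapest segments. Hence $w_{rs}^p=\tau^p\pi_r^*\pi_s$ is positive only if $\Delta_s^p\le\Delta_r^p$, and the constant curve $h=f-f^*$ solves (4) with these weights.

Assume that the delays are strictly increasing. In a non-simple block, Proposition 1 gives $y=0$, hence $h=0$. In a simple block, the proof of Proposition 2 applies because $\Delta_s^p>0$ on $S$, and again $h=0$. ∎

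## IV. EXAMPLES

The first example is a game covered by our results that is neither potential nor weighted-contractive. The second shows that the tolerance has to depend on the size of the network.

**Example 1.** Take the graph of [5] and [8, Example 2]. It has edges $e_1:o\to a$ and $e_4:o\to b$, two edges $e_2,e_3:a\to d$, and two edges $e_5,e_6:b\to d$. It is a single non-simple block. Two populations travel from $o$ to $d$, and all their delays equal $x$, except for $d_2^2(x)=(1+\delta)x$. For $0<\delta\le\delta(6,1)$, Theorem 2 applies.

Let $D_p$ be the diagonal matrix of slopes of population $p$. Weighted contractivity asks for $\mu_1,\mu_2>0$ such that $\sum_p\mu_p\,\xi^p\cdot D_p(\xi^1+\xi^2)\ge0$ for all variations $\xi^p$ of the population edge flows. Take $\xi^1=(N+1)\chi$ and $\xi^2=-N\chi$, where $\chi$ is a difference of two routes. Letting $N\to\pm\infty$ forces
$$\mu_1\,\chi\cdot D_1\chi=\mu_2\,\chi\cdot D_2\chi.$$
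A potential requires the same identity with $\mu_1=\mu_2$. Exchanging $e_5$ with $e_6$ gives $\mu_1=\mu_2$, and exchanging $e_2$ with $e_3$ then gives a contradiction.

**Example 2.** We show that $\delta_{12k+14}\le2^{1-k}$ for every $k\ge1$, using an acyclic graph, one origin-destination pair and affine delays.

Fix $\kappa>1+2^{1-k}$. Start with node-disjoint edges $a_0,b_0,\dots,a_k,b_k$, called resources. Each row of the table defines two populations, with one old and one new set of resources each.

| Populations | Old set | New set | Throughput |
|---|---|---|---|
| $0\le j<k$ | $\{a_j,b_j\}$ | $\{a_{j+1}\}$, resp. $\{b_{j+1}\}$ | $3^{-j}$ |
| last pair | $\{b_k\}$, resp. $\{a_k\}$ | $\{a_0,b_0,a_k\}$, resp. $\{a_0,b_0,b_k\}$ | $3/2$ |

For each population and each of its two sets, add private connecting edges that join $o$, the resources of the set in the order listed, and $d$. The graph is acyclic and has $2(k+1)+10k+12$ edges.

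When every population moves from its old route to its new one, the flow on $a_j$ and on $b_j$ increases by $h_j$. Here $h_j=3^{-j}$ for $j<k$, and $h_k=3^{1-k}$. Put $g_e(x)=2^jx/h_j$ on these two resources. Give each population the delay $\kappa g_e$ on its old resources and $g_e$ on the others.

The move changes the cost of the new route minus that of the old route by $2^{j+1}(1-\kappa)$ in the first row, and by $2+2^k(1-\kappa)$ in the second. Both numbers are negative. We can therefore choose constant delays on a population's own connecting edges so that its old route is strictly cheaper before the move, and its new route is strictly cheaper after it. Every other route uses a connecting edge of another population, to which we assign a prohibitive constant delay.

The game has heterogeneity at most $\kappa$ and two strict equilibria. For large $\eta$, the logit map sends a small closed convex neighbourhood of each into itself, as in [9]. By Brouwer's theorem, (2) then has at least two fixed points.

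## V. CONCLUSIONS AND FUTURE WORK

On every network, global stability of logit dynamics survives a positive amount of heterogeneity, at all noise levels and for all continuous non-decreasing delays. The guaranteed amount is small. Our proof gives no value for $\delta_n$, and the explicit bound of Theorem 2 is far below the upper bound of Example 2. The true order of $\delta_n$ remains open. It would also be useful to identify classes of non-simple blocks whose tolerance decays only polynomially with their size.

## APPENDIX A: PROOF OF LEMMA 1(a)

We pass to a limit of counterexamples, in which flow intervals can have infinitely different lengths. There we build a maximum of finitely many affine functions, by gluing partial solutions across the longest intervals.

### Step 1: Reduction

For $\nu\in Y=[-1,1]^n$, define the open neighbourhood
$$U_\nu=\{y:\ \|y-\nu\|<1/4,\ \ \chi\cdot y>\chi\cdot\nu/2\ \text{ for all }\chi\in\{-1,0,1\}^n\text{ with }\chi\cdot\nu>0\}.$$

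Suppose that for every $k$ some $\gamma^k$ has no $(1/k)$-robust potential. Let the ordered field $\Gamma$ be the ultrapower of $\mathbb R$ along a free ultrafilter on $\mathbb N$. For $v\in\mathbb R$, let $x_e(v)\in\Gamma$ be the class of the sequence $(\gamma_e^k)^{-1}(v)$. Each $x_e$ is strictly increasing. We use two standard facts [15].

- *Łoś's theorem:* a first-order statement holds in an ultrapower if and only if it holds for almost all indices.
- *Countable saturation:* if $S,T\subset\Gamma$ are countable and $S<T$, some element of $\Gamma$ lies strictly between them.

Fix an ultrafilter on the finite subsets $A$ of $\mathbb R$ such that each real number belongs to almost all $A$. Let $\Gamma'\supset\Gamma$ be the corresponding ultrapower of $\Gamma$. For $\varphi:\mathbb R\to\Gamma$, define $\int_u^v\varphi\in\Gamma'$ as the class of the midpoint Riemann sums over the partitions of $[u,v]$ by $A$. This integral is linear, monotone, additive over intervals and exact on constants. It depends only on the values of $\varphi$ on $(u,v)$.

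For $h\in\Gamma'^n$, put
$$\ell_v(h_e)=vh_e-\int_0^vx_e,\qquad \ell_\nu(h)=\sum_e\ell_{\nu_e}(h_e).$$
We drop the index of $x_e$ when working in one coordinate. Then
$$\ell_v(h_e)-\ell_u(h_e)=\int_u^v(h_e-x),\qquad\text{so}\qquad \ell_u(x(v))\le\ell_v(x(v))\quad\forall u,v.\tag{5}$$

A statement holds *near* $y$ if, for some real $r>0$, it holds on
$$Q(y,r)=\{h\in\Gamma'^n:\ x_e(y_e-r)\le h_e\le x_e(y_e+r)\ \ \forall e\}.$$
If the statement concerns all $\nu$ in a box, the same $r$ must serve for all of them. The points near which a statement holds form an open set.

An *envelope* $V$ is a maximum of finitely many *pieces* $\nu\cdot h-c$, with slopes $\nu\in Y$ and $c\in\Gamma'$. It is *valid* at $y$ if, near $y$, every piece with $y\notin U_\nu$ is strictly below $V$. Validity is an open condition on $y$, and is unaffected by adding a constant to $V$.

*Gluing rule.* The maximum of two envelopes is valid at $y$ if both are valid at $y$, or if one is valid at $y$ and strictly larger than the other near $y$.

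Call a nonempty closed set $F\subset Y$ *solvable* if some envelope with slopes in $F$ is valid at all points of $F$.

It suffices to prove that $Y$ is solvable. Indeed, we can then cover $Y$ by finitely many cubes, with centres $y^j$ and radii $r_j$, such that every piece that is maximal somewhere on $Q(y^j,r_j)$ has the $j$-th cube inside its $U_\nu$. For the given slopes and cubes, the existence of such constants $c$ is a first-order statement about the finitely many elements $x_e(y_e^j\pm r_j)$.

By Łoś's theorem, applied twice, this statement holds for $\gamma^k$ for infinitely many $k$. We obtain a real convex function whose maximal pieces at $h$ satisfy $\gamma^k(h)\in U_\nu$ whenever $\|\gamma^k(h)\|\le1$. It is a $(1/k)$-robust potential once $1/k$ is below the finitely many positive numbers $\chi\cdot\nu/2$. This is a contradiction.

Assume then that $Y$ is not solvable. The intersection of a chain of unsolvable sets is unsolvable, because an envelope valid on the intersection is valid on some member of the chain, by compactness. By Zorn's lemma there is a **minimal unsolvable set $F$**. It is not a single point. Let $I=\prod_eI_e$ be the smallest box containing $F$. We will show that $F$ is solvable.

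### Step 2: Germs

A *germ* based at $v$ is a triple $(e,v,+)$ or $(e,v,-)$. It stands for the right or left side of $v$ in coordinate $e$. We write definitions and arguments for $+$ germs, and those for $-$ germs are their mirror images. The *inner germs* of a box $\prod_e[a_e,b_e]$ are the $(e,v,+)$ with $a_e\le v<b_e$ and the $(e,v,-)$ with $a_e<v\le b_e$.

For $v<b$, put $B(v,b)=\int_v^b(x(b)-x)$. A *sum of $(v,b]$* is an element of $\Gamma$ of the form
$$\sum_{j=0}^{q-1}(v_j-v)\bigl(x(v_{j+1})-x(v_j)\bigr),\qquad v<v_0<\dots<v_q\le b.$$

**(A1)** *Every sum of $(v,b]$ is at most $B(v,b)$. If all of them are at most $t\in\Gamma$, then $B(v,b)\le2t$.*

For the first assertion, integrate $x(b)-x(u)\ge\sum_{j:\,u<v_j}(x(v_{j+1})-x(v_j))$. For the second, take a partition $v=u_0<\dots<u_q=b$ with midpoints $m_1,\dots,m_q$, and put $m_{q+1}=b$. Summation by parts turns its Riemann sum into $\sum_{j=1}^q(u_j-v)(x(m_{j+1})-x(m_j))$, and $u_j-v\le2(m_j-v)$.

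Let $0<t\in\Gamma$. The germ $(e,v,+)$ is *$t$-light* if, for every real $\theta>0$, there is $b>v$ such that all sums of $(v,b]$ are at most $\theta t$. Otherwise it is *$t$-heavy*. Lightness is preserved when $t$ is increased or multiplied by a positive real.

**(A2)** *If the germ is $t$-heavy, then for every $b>v$ and real $N$ some sum of $(v,b]$ exceeds $Nt$.*

For some real $\theta>0$ there are sums larger than $\theta t$ arbitrarily close to $v$. Concatenate enough of them with disjoint ranges.

**(A3)** *If the increments of $x$ on $(a,b)$ are bounded by a real multiple of $t$, the inner germs of $[a,b]$ are $t$-light. If $(e,v,+)$ is $t$-light, so are all germs based in some interval $(v,b)$.*

The first assertion follows from the definition. For the second, choose $b$ such that all sums of $(v,b]$ are at most $t$. Then $x(b)-x(a)\le t/(a-v)$ for $v<a<b$, and the first assertion applies.

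**(A4)** *Let the inner germs of a box $I'$ be $t$-light, let $y\in I'$, and let $\theta>0$ be real. Then, near $y$, $\ell_\nu\le\ell_y+\theta t$ for all $\nu\in I'$.*

If $\nu_e>y_e$, $b>y_e$ and $h_e\le x(b)$, then (5) gives $\ell_{\nu_e}(h_e)-\ell_{y_e}(h_e)\le B(y_e,b)$. By (A1), this is at most $\theta t/n$ for $b$ close to $y_e$.

### Step 3: Accurate envelopes

Let $F'$ be a nonempty proper closed subset of $F$, contained in a box $I'$. For each $\nu\in I'$, let $\lambda_\nu$ be an affine function with slope $\nu$. An envelope $V$ is *$(\lambda,I',s)$-accurate on $F'$* if:

1. its pieces have the form $\lambda_\nu-\beta$, with $\nu\in F'$ and $\beta\ge0$;
2. it is valid on $F'$;
3. near every point of $F'$, $V\ge\lambda_\nu-s$ for all $\nu\in I'$.

**Claim.** *Let $H\subset\Gamma$ be a nonempty set of positive elements with no maximum. Suppose that for all $s\in H$ and $y\in F'$ there is $s'\in H$ such that, near $y$, $\lambda_y-s\ge\lambda_\nu-s'$ for all $\nu\in I'$. Then a $(\lambda,I',s)$-accurate envelope on $F'$ exists for some $s\in H$.*

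*Proof.* Call $y\in F'$ *good* if some envelope satisfies 1 and 2, and satisfies the inequality in 3 near $y$ for some $s\in H$. The good points are open in $F'$. By taking a finite maximum, one envelope and one $s$ serve for any compact set of good points. So it suffices to show that the closed set $Z$ of the other points is empty.

If it is not, $Z$ is solvable by the minimality of $F$, say by $V_Z$. After adding a constant, $V_Z$ satisfies 1 and has a piece $\lambda_y$ with $y\in Z$. Let $O\supset Z$ be the open set where $V_Z$ is valid.

The set $F'\setminus O$ is compact and consists of good points. Let $V_1$ and $s_1$ serve for it, and choose $s_2>s_1$ in $H$. (If the set is empty, omit $V_1$ and take any $s_2\in H$.) Near its points, $V_1>V_Z-s_2$. By the gluing rule, $\max(V_1,V_Z-s_2)$ is valid on $F'$. It satisfies 1 and is at least $\lambda_y-s_2$. Hence $y$ is good, a contradiction. ∎

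Taking $H=\{\theta t:\theta\in(0,1)\text{ real}\}$ and using (A4), we obtain:

**(A5)** *If the inner germs of $I'$ are $t$-light, there is an $(\ell,I',t)$-accurate envelope on $F'$.*

### Step 4: Dominant germs

Let $\sigma$ be the set of positive $t\in\Gamma$ for which some inner germ of $I$ is $t$-heavy. It is a possibly empty initial segment of the positive elements, closed under positive real multiples and under sums. An inner germ of $I$ is *dominant* if it is $t$-heavy for all $t\in\sigma$. From (A3) and the compactness of intervals we get:

**(A6)** *If a box in $I$ is not a point and has no dominant inner germ, all its inner germs are $t$-light for a single $t\in\sigma$. If base points of dominant germs in coordinate $e$ accumulate at $v$ from the right, then $(e,v,+)$ is dominant.*

In particular, $I$ has a dominant germ. Call a dominant germ $(e,v,+)$ *narrow* if there is $b>v$ with $x(b)-x(a)\in\sigma$ for all $a\in(v,b)$, and *wide* otherwise. For a wide germ, every interval $(v,b]$ has a positive sum outside $\sigma$.

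The two kinds cannot coexist. Given a narrow germ, the elements $w_j=x(b)-x(v+(b-v)/j)$, $j\ge2$, lie in $\sigma$. By (A2), every element of $\sigma$ is below some $w_j$. Given a wide germ at $v'$, choose a positive sum $w_j'\notin\sigma$ of $(v',v'+1/j]$. Every positive $t\notin\sigma$ exceeds some $w_j'$, because this germ is $t$-light. Thus no element of $\Gamma$ separates the $w_j$ from the $w_j'$, contrary to saturation.

### Step 5: All dominant germs are wide

Call a box $J\subset I$ *fenced* if it meets $F$ and each of its $2n$ faces either lies in the corresponding face of $I$ or has a dominant outward germ. The box $I$ is fenced. By (A6) and compactness, so is the intersection of a chain of fenced boxes. Let $J$ be a minimal one.

Put $F_0=F\cap J$, and let $I_0$ be the smallest box containing $F_0$. If $I_0$ had a dominant inner germ $(e,v,+)$, then $J\cap\{y_e\le v\}$ would be a smaller fenced box. So it has none, and in particular $F_0\ne F$. By (A5) and (A6), there is an $(\ell,I_0,t_0)$-accurate envelope $V_0$ on $F_0$ with $t_0\in\sigma\cup\{0\}$. (If $F_0=\{y\}$, take $V_0=\ell_y$ and $t_0=0$.)

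Let $O$ be the open set where $V_0$ is valid. The compact set $F\setminus O$ is nonempty, since $F$ is unsolvable, and it is disjoint from $J$. So there is a real $\rho>0$ such that each of its points lies more than $\rho$ beyond some face of $J$. The outward germ $(e,v,+)$ of such a face is wide. By (A1), there is a positive $t\in\Gamma\setminus\sigma$ with $B(v,v+\rho)\ge4t$ for all these faces.

Let $y\in F\setminus O$, say with $y_e>b=v+\rho$. Near $y$ we have $h_e\ge x(b)$. Then (5) gives $\ell_b(h_e)-\ell_{\nu_e}(h_e)\ge4t$ for all $\nu\in J$. Hence, near $y$,
$$\text{each piece of }V_0\text{ is at most }\ell_{\nu'}-4t\text{ for some }\nu'\in I.\tag{6}$$

Since $t\notin\sigma$, all inner germs of $I$ are $t$-light, and $t>2t_0$. By (A4), there is an open set $O'$ with $F_0\subset O'\subset O$ such that, near its points, $V_0\ge\ell_\nu-t$ for all $\nu\in I$. By (A5), there is an $(\ell,I,t)$-accurate envelope $V_1$ on $F\setminus O'$.

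Consider $\max(V_0+2t,V_1)$.

- On $F\cap O'$, the first envelope is valid and strictly larger.
- On $F\cap(O\setminus O')$, both are valid.
- On $F\setminus O$, the second is valid, and strictly larger by (6).

By the gluing rule, $F$ is solvable.

### Step 6: All dominant germs are narrow

Now $\sigma\ne\emptyset$. Call an element of $\Gamma'$ *moderate* if it is bounded above by an element of $\sigma$. By (A3), dominant germs cannot accumulate from the right at the base of a narrow $+$ germ. By (A6), there are therefore finitely many dominant germs.

The *collar* of a dominant germ $(e,v,+)$ is $(v,v+\rho)$. Choose the real $\rho>0$ so small that the collars lie in the intervals $I_e$, narrowness holds with $b=v+\rho$, and distinct base points in one coordinate are more than $3\rho$ apart.

*A chamber.* Each dominant germ $(e,v,+)$ splits $I$ into a *closed side* $\{y_e\le v\}$ and an *open side* $\{y_e>v\}$. Both sides meet $F$. These cuts divide $I$ into chambers. Among the chambers that meet $F$, let $C=\prod_eC_e$ lie on the open side of as many dominant germs as possible. Call these germs *entrances*.

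By maximality, $F_0=F\setminus C$ consists of the points of $F$ on the closed side of some entrance. Thus $F_0$ is a nonempty proper closed subset of $F$. Removing the collars from $C_e$ leaves a nonempty compact interval, its *core*.

*Flattening the collars.* Let $\hat x$ equal $x(v+\rho)$ on each collar $(v,v+\rho)$, equal $x(v-\rho)$ on each collar $(v-\rho,v)$, and equal $x$ elsewhere. It is non-decreasing. Define $\hat\ell$ from $\hat x$ as $\ell$ was defined from $x$, adding constants so that $\hat\ell_u=\ell_u$ on the cores. For $u$ in a collar $(v,v+\rho)\subset C_e$, we have $\hat\ell_u-\ell_u=B(u,v+\rho)$. Therefore
$$\hat\ell_\nu-\ell_\nu\ \text{ is a non-negative moderate constant for each }\nu\in C.\tag{7}$$
Moreover, for every $y\in I$ there is $s\in\sigma$ such that
$$\hat\ell_\nu\le\hat\ell_y+s\quad\text{near }y,\text{ for all }\nu\in I.\tag{8}$$

To check (8), let $\nu_e>y_e$, $b>y_e$ and $h_e\le x(b)$. Then
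$$\hat\ell_{\nu_e}(h_e)-\hat\ell_{y_e}(h_e)\le2\bigl(x(b)-\hat x(b)\bigr)^++\int_{y_e}^b(\hat x(b)-\hat x).$$
Take $b$ close to $y_e$. If $(y_e,b]$ lies in a collar, the integral vanishes and the first term is moderate. Otherwise $\hat x=x$ on $(y_e,b]$ and $(e,y_e,+)$ is not dominant. Then the first term vanishes, and the integral is moderate by (A1).

By (8), the Claim applies with $H=\sigma$. It gives an $(\hat\ell,I,s_0)$-accurate envelope $V_0$ on $F_0$, with $s_0\in\sigma$. Properties 2 and 3 persist on an open set $O\supset F_0$. The set $K_0=F\setminus O$ is a nonempty compact subset of $C$. By (7), (8) and compactness, there is $s_1\in\sigma$ such that every $y\in K_0$ admits $y'\in K_0$ with
$$\ell_{y'}\ge\hat\ell_\nu-s_1\quad\text{near }y,\text{ for all }\nu\in I.\tag{9}$$

*Depth in a collar.* For an entrance $(e,v,+)$, put $b=v+\rho$. For $u\in(v,b]$, define
$$D(u)=\int_v^b\bigl(x(b)-\max(x,x(u))\bigr).$$
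The function $D$ is non-increasing, and
$$(u-v)(x(b)-x(u))\le D(u)\le\rho\,(x(b)-x(u)).\tag{10}$$
So each value of $D$ is moderate. As in (A1), $D(u)$ bounds every sum of $(v,b]$ whose points lie in $[u,b]$. By (A2), $D(u)$ exceeds any given element of $\sigma$ when $u$ is close to $v$.

We also have
$$\ell_w(h_e)\le\hat\ell_v(h_e)-D(u)\qquad\text{if }w\in C_e\text{ and }h_e\le x(u).\tag{11}$$
Since $w>v$, it suffices to check this at $h_e=x(u)$. If $v$ is the lower end of $C_e$, then $\hat\ell_b=\ell_b$. In that case (5) gives $\hat\ell_v-\ell_u=D(u)$ and $\ell_w\le\ell_u$ at $x(u)$. Otherwise $w>b$, and (7) and (10) give, at $x(u)$,
$$\hat\ell_v-\ell_w\ge\hat\ell_v-\hat\ell_w=\int_v^w(\hat x-x(u))\ge\rho\,(x(b)-x(u))\ge D(u).$$

*Gluing.* For $\Lambda\in\sigma$ and each entrance, let $u^*=\sup\{u:D(u)\ge\Lambda\}\in(v,b]$. Let $I'$ be the box obtained from $C$ by imposing $y_e\ge u^*$ for each $+$ entrance, and the mirror condition for each $-$ entrance. Since the values of $D$ are moderate, $u^*$ is arbitrarily close to $v$ for large $\Lambda\in\sigma$. Choose $\Lambda\in\sigma$ so large that:

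- $K_0\subset I'$;
- $\Lambda>2(s_0+s_1)$;
- the inner germs of the product of the cores are $\Lambda$-light, which (A6) permits.

By (10), the increments of $x$ on $(u^*,b)$ are at most $\Lambda/(u^*-v)$. By (A3), all inner germs of $I'$ are then $\Lambda$-light. So (A5) gives an $(\ell,I',\Lambda/4)$-accurate envelope $V_1$ on $K=F\cap I'$.

Consider $\max(V_0,\ V_1+s_1+\Lambda/2)$.

- On $K_0$, the second envelope is valid, and strictly larger by (9).
- On $K\setminus K_0$, both are valid.
- On $F\setminus K\subset O$, the first is valid, and we now check that it is strictly larger.

A point $y\in F\setminus K$ has $y_e<u^*$ for some entrance, up to mirror symmetry. Pick $u$ with $\max(y_e,v)<u<u^*$, so that $D(u)\ge\Lambda$. By (7) and (11), near $y$ each piece of $V_1$ is at most $\hat\ell_{\nu'}-\Lambda$ for some $\nu'\in I$. Since $V_0\ge\hat\ell_{\nu'}-s_0$ near $y$ and $\Lambda/2>s_0+s_1$, the first envelope is strictly larger.

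Thus $F$ is solvable in this case too. This contradiction completes the proof. ∎

## APPENDIX B: PROOF OF LEMMA 1(b)

Let $G(h)=\sum_e\int_0^{h_e}\gamma_e$, with convex conjugate $G^*$. Put $L=\varrho m$, $R=(16n^n\varrho)^{1/2}$ and $\varepsilon=R^{-n}/4=n\delta(n,\varrho)$. Since $\nabla G^*=\gamma^{-1}$, for $y=\gamma(h)$ we have
$$\frac{|\nu-y|^2}{2L}\le G(h)-\nu\cdot h+G^*(\nu)\le\frac{\varrho\,|\nu-y|^2}{2L}.\tag{12}$$

Let $S(\nu)$ be the span of the vectors of $\{-1,0,1\}^n$ orthogonal to $\nu$, and let $r(\nu)=\varepsilon R^{\dim S(\nu)}$. Define the convex function
$$V(h)=\max_{\nu\in\mathbb R^n}\Bigl[\nu\cdot h-G^*(\nu)+\frac{r(\nu)^2}{2L}\Bigr].$$
The maximum exists by (12), because $r$ is bounded and upper semicontinuous. Let $\nu$ be a maximizer, hence a subgradient, and write $r=r(\nu)$. Comparing with the candidate $y$ in (12) gives $|\nu-y|\le r\le1/4$.

Suppose that (3) fails for some $\chi$. Then $0<\chi\cdot\nu\le\varepsilon+\sqrt n\,r\le2\sqrt n\,r$, and $\chi\notin S(\nu)$. The squared distance from $\chi$ to $S(\nu)$ is a ratio of two positive integer Gram determinants. By Hadamard's inequality it is at least $n^{-(n-1)}$.

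Let $\nu'$ be the projection of $\nu$ onto $(S(\nu)+\mathbb R\chi)^\perp$. Then $|\nu'-\nu|\le2n^{n/2}r$, so $|\nu'-y|\le3n^{n/2}r$. Also $r(\nu')\ge Rr$. By (12), the value of the candidate $\nu'$ is at least
$$G(h)+\frac{(R^2-9n^n\varrho)\,r^2}{2L}>G(h)+\frac{r^2}{2L}\ge V(h),$$
which is impossible. ∎

## APPENDIX C: PROOF OF PROPOSITION 1

Let $1+\delta$ be the bound on heterogeneity. For $\chi=\mathbf 1_s-\mathbf 1_r$, (1) gives $\Delta_s^p-\Delta_r^p=\alpha_p\sum_e\chi_e\theta_ey_e$ with $\theta_e\in[1,1+\delta]$. Hence every exchange with positive weight in (4) satisfies
$$\chi\cdot y\le n\delta\,\|y\|.\tag{13}$$

For $M>0$, choose $a(M)>0$ such that $|g_e(x)-g_e(x')|\ge M/4$ implies $|x-x'|\ge a(M)$, for all $e$. Uniform continuity allows this, with $a$ non-decreasing.

We claim that, if $\|y\|\le M$ on $[t_0,\infty)$ and $\|y(t)\|>3M/4$ at some $t\ge t_0$, then
$$a(M)^2\le10\,n\,e^{-(t-t_0)}\,\|h(t_0)\|\,\|h(t)\|.\tag{14}$$

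*Choice of the potential.* Extend $g_e$ to $\mathbb R$ by constants. With $\zeta=\min(1/4,\varepsilon_n/(4n))$, put
$$\gamma_e(u)=(1-\zeta)\,\frac{g_e(f_e^*+u)-g_e(f_e^*)}M+\zeta\,\frac u\tau .$$
Let $V$ be an $\varepsilon$-robust potential of $\gamma$, with $\varepsilon=\varepsilon_n$. In the setting of Theorem 2, extend $g_e$ with slope $m$ instead, take $\zeta=0$, and use Lemma 1(b) with $\varepsilon=n\delta(n,\varrho)$.

After time $t_0$ we have $\|\gamma(h)\|\le1$ and $\|\gamma(h)-y/M\|\le2\zeta$. In both settings, (13) then gives $\chi\cdot\gamma(h)\le n\delta+2n\zeta\le\varepsilon$ for every exchange with positive weight.

*Decay.* Apply (3) to the vectors $\pm\mathbf 1_{\{e\}}$. This shows that the subgradients of Definition 4 satisfy $\nu_eh_e\ge0$, and that $\nu=0$ at $h=0$. We may thus normalize $V\ge V(0)=0$.

The function $V(h(t))$ is locally Lipschitz. Where it is differentiable, its derivative equals $\nu\cdot\dot h$ for every subgradient $\nu$. By (3), (4) and convexity,
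$$\tfrac d{dt}V(h)\le-\nu\cdot h\le-V(h).$$
Also $V(h)\le\nu\cdot h\le\frac54n\|h\|$. Therefore
$$V(h(t))\le\tfrac54\,n\,e^{-(t-t_0)}\|h(t_0)\|.\tag{15}$$

*Lower bound.* Write $h=h(t)$, and choose $\theta\in(0,1)$ such that the vector $y$ corresponding to $\theta h$ has norm $M/2$. Let $e$ be a coordinate attaining this norm. Then $|h_e|\ge a(M)$. Since the norm of $y$ grows by more than $M/4$ between $\theta h$ and $h$, we also have $(1-\theta)\|h\|\ge a(M)$.

As $|\gamma_e(\theta h_e)|\ge3/8$, the subgradient $\nu$ at $\theta h$ satisfies $|\nu_e|\ge1/8$. Hence
$$V(h)\ge(1-\theta)\,\nu\cdot h\ge\frac{(1-\theta)|h_e|}8\ge\frac{a(M)^2}{8\|h\|}.$$
With (15), this proves (14).

*Conclusion.* We have $\|h\|\le\tau$, and $\|y\|$ is bounded in terms of $g$ alone. By (14), a bound $M$ on $[t_0,\infty)$ improves to $3M/4$ after an additional time $(\ln(10n\tau^2/a(M)^2))^+$. Iterating proves uniform convergence.

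Next take $t_0=0$ and $M=\sup_t\|y(t)\|$. If $M>0$, (14) gives $a(M)^2\le10n\tau\|h(0)\|$. So $M\to0$ as $h(0)\to0$.

In the setting of Theorem 2, take $a(M)=M/(4\varrho m)$ and use $m\|h\|\le\|y\|\le\varrho m\|h\|$. Then (14) implies
$$M\le Ke^{-(t-t_0)}\|y(t_0)\|,\qquad K=160\,n\varrho^2.$$
Thus $\sup_t\|y(t)\|\le K\|y(0)\|$, and $\sup_{s\ge t}\|y(s)\|$ shrinks by a factor $3/4$ whenever $t$ increases by $\ln K$. The exponential estimate follows with $C=\frac43\varrho K$ and $\lambda=\ln(4/3)/\ln K$. ∎
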